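# Hidden Hinges in Vector Autoregressions: A Criterion for Generic Causal Identification without Knowing the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal regression can fail at *hinges*, variables that are mediators and colliders at once. In a confounded time series the lagged observations are hinges, and so is any hidden process that responds to the treatment. We study when the autocovariances of a stable vector autoregression with finitely many hidden components identify the effect of one observed series on another. The graph and the number of hidden components are unknown, and the noise may be Gaussian. We assume that every process depends on its own past, that each edge carries all lags up to the order of its source, that no effect is instantaneous, that the treatment's innovation is uncorrelated with the others, and that the orders of the observed series are known. Identification is among *regular* models, which we prove to include almost all parameters of every graph.

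For almost all parameters, the effect is identified whenever no hidden process transmits it. This holds for any finite number of hidden confounders and needs no instrument or proxy series. When hidden processes do transmit the effect, we give a sufficient matching condition that can be checked on the graph in polynomial time. If the hidden processes have order one, the condition is also necessary.

**Keywords:** Proximal variables regression, Hinges, Vector autoregression, Unobserved confounding, Causal identification

## 1. Introduction

Proximal variables regression (PV) removes unobserved confounding with two blocks of proxies that are separated given the confounder (Kuroki and Pearl, 2014; Miao et al., 2018). Drazkowski (2026) showed that a hinge can destroy this separation, and that a nuisance regression repairs the damage if the resulting noise endogeneity lies in a particular span.

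Hinges are hardest to avoid in time series, the setting of nuisance instrumental variables (Thams et al., 2024). If a hidden process $U$ drives a treatment $X$ and an outcome $Y$, then $X_t$ mediates between $X_{t-1}$ and $Y_{t+1}$ and is a collider between $X_{t-1}$ and $U_{t-1}$. A hidden process that responds to $X$ also plays both roles, and it cannot be placed in a nuisance block. Which of these structures really prevents identification?

In the autoregressions studied here, and for generic parameters, only hidden hinges can. The closest earlier result is due to Geiger et al. (2015), who treat first-order models with at most as many hidden as observed components. They obtain identification from non-Gaussian noise. From covariances they obtain finitely many candidates, provided no observed series affects a hidden one. We obtain a unique answer from covariances, allow any finite number of confounders, and determine how much feedback into the hidden part can be tolerated. Appendix A discusses further related work.

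**Examples** (a) *Dosing.* Let $X$ be a daily dose and $Y$ blood pressure. Both are driven by unrecorded, persistent processes such as stress and diet, and the dose reacts to past readings. If neither series affects those processes, the two series generically suffice in our model. (b) *An unmeasured pathway.* Now let the dose act partly through an unmeasured hormone. In the first-order model this one hinge destroys identification, and one more series affected by the hormone restores it.

**Contributions.** All results concern the linear model of Section 2, with the restrictions listed in the abstract.

1. **Noise endogeneity as information.** A proximal regression run backwards in time has a noise-endogeneity term that depends on the treatment's innovation alone. For almost all parameters of every graph, it yields a moment equation for the causal response that can be written down without the graph. (Section 2)

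2. **Hidden hinges.** We describe the generic solution set of this equation by two bipartite matching problems. (Section 3)

3. **A criterion.** We give a graphical condition for generic identification among regular models. It is sufficient for all lag orders, and necessary when hidden processes have order one. It always holds if no hidden process transmits the effect. (Section 4)

## 2. Proximal Regression on Lags

This section introduces the model and derives the moment equation. All proofs are in Appendix B.

**Setup** Let $G$ be a finite directed graph whose vertices are observed or hidden scalar processes. Cycles are allowed, and every vertex has a loop. Each hidden process has an observed descendant, since the others can be deleted. Each process $u$ has an order $p_u\ge1$, and

$$v_t=\sum_{u\to v}\ \sum_{k=1}^{p_u}\alpha_{vu,k}\,u_{t-k}+\varepsilon_{v,t}.\tag{1}$$

The system is stable and stationary. Innovations are centered and i.i.d. over time, with positive definite covariance $\Omega$. The treatment $X$ and the outcome $Y\ne X$ are observed. The innovation of $X$ has variance $d$ and is uncorrelated with the other innovations. *Almost all parameters* refers to Lebesgue measure on $\alpha$ and the diagonal of $\Omega$, with the off-diagonal entries held at any fixed values, for instance zero.

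Stack $v_t,\dots,v_{t-p_v+1}$, for all $v$, into a state $s_t\in\mathbb R^N$. Then

$$s_t=As_{t-1}+\varepsilon_t,\qquad o_t=Cs_t,$$

where $C$ selects the coordinates of observed processes. Write $Q=\operatorname{cov}(\varepsilon_t)$ and $P=\operatorname{cov}(s_t)$. Let $e$ and $e_Y$ be the unit vectors of $X_t$ and $Y_t$, so that $Qe=de$. Subscripts $X$ and $Y$ denote these two coordinates of a vector.

Intervening on the whole path of $X$ replaces $A$ by $\hat A=(I-ee^\top)A$. A unit increase in $X_{t-k}$ then changes $Y_t$ by $\beta_k=e_Y^\top\hat A^ke$. The target is the effect at all lags,

$$\tau(z)=\sum_{k\ge1}\beta_kz^{-k}.$$

**Intuition** The autocovariances are sums of exponentials, one for each eigenvalue of $A$. The response to a shock in $X$ combines some of these modes, and the task is to find which ones and with what weights. Use the future as an outcome-side proxy to reconstruct $o_{t-1}$, and use the past as the treatment-side proxy. The residual contains only innovations from time $t$ onwards. Of these, $X_t$ contains only its own. The covariance of the residual with $X_t$ therefore reveals the causal response, extrapolated one step backwards.

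### 2.1. The backward bridge

**Assumption 1 (Visible modes)** *The eigenvalues $\lambda_1,\dots,\lambda_N$ of $A$ are distinct and nonzero. With $A=\sum_i\lambda_ir_i\ell_i^\top$ the spectral decomposition, the vectors $c_i=Cr_i$ and $b_i=CP\ell_i$ are all nonzero.*

Eigenvectors and their spans are taken over $\mathbb C$.

**Lemma 2 (Backward bridge)** *Suppose Assumption 1 holds.*

1. *The observed autocovariances determine $N$, the $\lambda_i$, and the $c_i$ up to scale.*
2. *There are matrices $\Theta_0,\dots,\Theta_{N-1}$ for which $R_t=o_{t-1}-\sum_k\Theta_ko_{t+k}$ is uncorrelated with $o_{t-1},\dots,o_{t-N}$. For every such choice,*

$$f:=-\operatorname{cov}(R_t,X_t)=d\,CA^{-1}e.\tag{2}$$

The vector $f$ is a noise-endogeneity term of the kind that nuisance PV has to absorb. Here it is observable.

Let $C_-$ be $C$ without the row of $X_t$, and put $\Phi(s)=(Cs,\ C_-As)$. The *signature* of mode $i$ is $a_i=\Phi(r_i)$, which can be computed from $\lambda_i$ and $c_i$. Expand $dA^{-1}e=\sum_i\gamma_ir_i$ and apply $\Phi$:

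$$\sum_i\gamma_ia_i=\varphi,\qquad \varphi:=(f,0).\tag{3}$$

The set $S=\{i:\gamma_i\ne0\}$ consists of the modes *excited* by $X$.

### 2.2. Selecting the modes

With many hidden processes, (3) has far more unknowns than equations. The next assumption excludes accidental representations of $\varphi$.

**Assumption 3 (Mode faithfulness)** *If the span of a set of signatures contains $\varphi$, it contains $a_j$ for every $j\in S$.*

A model is *regular* if it satisfies Assumptions 1 and 3.

**Theorem 4 (Regularity is generic)** *For every graph and all orders in model (1), almost all parameters are regular.*

A dimension count does not prove this, because the signatures of a sparse graph satisfy many exact linear relations. The proof moves all eigenvalues by a common amount. This preserves those relations and moves $\varphi$ along a curve that spans the excited signatures.

Let $\bar S$ be the set of $j$ such that $a_j$ belongs to every span of signatures that contains $\varphi$. Consider the equation

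$$\sum_{i\in\bar S}\gamma_i'a_i=\varphi,\qquad \gamma'_i=0\ \text{ for } i\notin\bar S.\tag{4}$$

Attach to each solution the candidate response

$$\rho^{\gamma'}(z)=\sum_i\frac{\gamma_i'\lambda_ic_i}{z-\lambda_i}.$$

**Proposition 5 (A moment equation without the graph)** *In a regular model, $\bar S=\{j:a_j\in\operatorname{span}(a_i:i\in S)\}$. The family of candidate responses depends only on the observed autocovariances. The true weights $\gamma$ solve (4), and*

$$\rho^\gamma(z)=d\,C(zI-A)^{-1}e,\qquad \tau=\rho^\gamma_Y/\rho^\gamma_X.$$

### 2.3. Remarks

**What regularity excludes.** Like ordinary faithfulness, regularity rules out fine-tuned explanations of the data. Irregular models with the same autocovariances and a different effect may exist.

**Why memory matters.** Remove all loops, let $U$ be white noise, and set $X_t=U_{t-1}+\varepsilon_{X,t}$ and $Y_t=\beta X_{t-1}+\theta U_{t-2}+\varepsilon_{Y,t}$. With independent innovations, the pairs $(X_{t-1},Y_t)$ are independent copies of a confounded static regression. Their covariances do not identify $\beta$.

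## 3. Hidden Hinges

Call a hidden process a *hinge* if it is a descendant of $X$, and a *confounder* otherwise. A hinge mediates between $X$ and its own observed descendants. It is also a collider between its own past and the path arriving from $X$.

**Intuition** Each hinge adds unknown weights to (4), and each observed child other than $X$ can determine one of them. A confounder drops out of (4) if it is visible through a series that the hinges do not need. Otherwise it cannot be told apart from a hinge.

**Definition 6 (Spare series and loose processes)** *A* proxy assignment *for a set of hidden processes is a matching in the following bipartite graph. One side has $p_u$ copies of each process $u$ in the set. The other side has the observed series other than $X$. Each copy of $u$ is joined to the children of $u$ on that side.*

1. *An observed series other than $X$ is* spare *if some largest proxy assignment for the hinges leaves it unused.*
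2. *A confounder is* exposed *if it has a directed path to a spare series on which all other vertices are confounders.*
3. *The* hinge closure *$\bar{\mathcal H}$ consists of the hinges and the confounders that are not exposed.*
4. *A process in $\bar{\mathcal H}$ is* loose *if some largest proxy assignment for $\bar{\mathcal H}$ leaves one of its copies unmatched.*

These sets can be computed from the graph in time polynomial in $N$.

Let $\mathcal K=\ker\Phi$. It consists of the hidden states that move no observed coordinate except $X_t$ in one step. Let $\bar{\mathcal E}$ be the space of states supported on the descendants of $X$ and on $\bar{\mathcal H}$.

**Lemma 7 (The solution set)** *For almost all parameters:*

1. *$\operatorname{span}(r_i:i\in\bar S)=\bar{\mathcal E}$. Hence $\gamma'$ solves (4) if and only if $m=\sum_i(\gamma_i'-\gamma_i)r_i$ lies in $\mathcal K\cap\bar{\mathcal E}$.*
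2. *Every $m\in\mathcal K\cap\bar{\mathcal E}$ is supported on loose processes. Every loose process occurs in the support of some real vector of this space.*

## 4. Identification

We call the effect *identified* at a regular model if every regular model with the same observed series, observed orders and autocovariances has the same $\tau$. The competing model may have any graph and any finite number of hidden processes, of any orders.

### 4.1. The criterion

**Theorem 8 (Sufficiency)** *In model (1), suppose that*

> *(H) $X$ has no hidden parent, or no loose process has a directed path to $Y$ that avoids $X$.*

*Then the effect is identified for almost all parameters. If no process is loose, the same holds for the impulse response $(CA^ke)_{k\ge0}$.*

**Theorem 9 (Necessity)** *In model (1), suppose that all hidden processes have order one and that (H) fails. For almost all parameters, the true model lies in a one-parameter family of regular models with identical observed autocovariances, along which some $\beta_k$ is strictly monotone.*

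*These models have the same processes, orders and hidden-to-observed coefficients. None has an edge leaving the union of $\bar{\mathcal H}$ and the descendants of $X$ in $G$. Their innovation covariances differ only in $d$ and in the hidden block.*

With Gaussian innovations, the models in Theorem 9 have the same observed law. If the true innovations are mutually uncorrelated, a linear change of hidden coordinates gives the competitors this property too.

### 4.2. Consequences

**Corollary 10 (Confounding alone is no obstacle)** *In model (1), suppose that no hidden descendant of $X$ has a directed path to $Y$ avoiding $X$. Then the effect is identified for almost all parameters, whatever the number, orders and connections of the hidden processes.*

The corollary allows $X$ and $Y$ to be the only observed series, with feedback between them and with every confounder acting on both.

**Corollary 11 (Sharp thresholds)** *Consider a first-order model (1) with $K\ge2$ observed series, $h$ hinges and $q$ confounders. Let all edges be present except those from observed series or hinges into confounders. The effect is identified for almost all parameters if and only if*

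$$h\le K-1\quad\text{when }q=0,\qquad\qquad h\le K-2\quad\text{when }q\ge1.$$

In these graphs each hinge costs one observed series, while all the confounders together cost one.

### 4.3. Remarks

**Does the analyst need to verify (H)?** No. In a regular model, if one function $\tau'$ satisfies $\rho_Y^{\gamma'}=\tau'\rho_X^{\gamma'}$ for all solutions of (4), then Proposition 5 gives $\tau=\tau'$. This can be checked from the autocovariances. When $X$ has no hidden parent, its innovation is simply a regression residual.

**What if the graph is known?** Theorem 9 concerns an unknown graph, and known zeros in a sparse graph may identify more. Suppose, however, that $G$ already contains every edge the competitors may use, and that hidden innovations may be correlated. Then the competitors are models on $G$ itself, so knowing the graph does not help. The complete graph is an example.

## 5. Worked Examples

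**One confounder.** Let

$$\begin{aligned}U_t&=\lambda_UU_{t-1}+\varepsilon_{U,t},\\ X_t&=\lambda_XX_{t-1}+U_{t-1}+\varepsilon_{X,t},\\ Y_t&=\lambda_YY_{t-1}+\beta X_{t-1}+\theta U_{t-1}+\varepsilon_{Y,t}.\end{aligned}$$

Put $\delta=\beta+\theta(\lambda_U-\lambda_X)$. Up to scale, $\varphi=(\lambda_Y,-\beta,0)$, and the signatures of $\lambda_X,\lambda_Y,\lambda_U$ are

$$a_1=(\lambda_X-\lambda_Y,\ \beta,\ \lambda_X\beta),\qquad a_2=(0,\ 1,\ \lambda_Y),\qquad a_3=(\lambda_U-\lambda_Y,\ \delta,\ \lambda_U\delta).$$

With $\pi=\theta(\lambda_U-\lambda_X)(\lambda_U-\lambda_Y)$, direct calculation gives

$$\det(\varphi,a_1,a_2)=0,\qquad\det(\varphi,a_2,a_3)=\lambda_Y\pi,\qquad\det(\varphi,a_1,a_3)=\lambda_X\beta\pi.$$

Generically, exactly one pair of signatures spans a plane through $\varphi$. That plane is $w_3=\beta w_1+\lambda_Yw_2$, the equation of $Y$ with the confounder removed.

**One hinge.** Add a first-order hidden process $H$ with $X\to H\to Y$. The hinge uses $Y$, so no series is spare and $U$ is not exposed. Both $H$ and $U$ are loose, and Theorem 9 applies.

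Now observe a third series $W$. If $U\to W$, then $W$ is spare. If $H\to W$, then $Y$ is spare. In either case $U$ is exposed, no process is loose, and Theorem 8 applies.

## 6. Discussion

For generic autoregressions of the form (1), the number of hidden confounders places no limit on identification. Additional observed series are needed only when hidden processes carry part of the effect. For first-order hidden processes, condition (H) says exactly which series are enough.

These are population results. Nearby eigenvalues and weakly visible modes will make estimation difficult, and we claim no finite-sample or uniform guarantee. Although (H) is easy to check on a graph, computing $\bar S$ from its definition involves a search over subsets of modes. We have not proved necessity for hidden processes of higher order. Instantaneous effects and edges with prescribed missing lags also remain open.

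## Appendix A. Related work

**Proxies and nuisance regression.** The notions of a hinge and of noise endogeneity in a bridge residual come from Drazkowski (2026), where hinges are observed and the model is static. Thams et al. (2024) use an instrumental series. Cui et al. (2026) use past and future observations as proxies under proximal assumptions. Corollary 10 uses neither an instrument nor cross-side exclusion.

**Hidden components in dynamic models.** The finite ambiguity in Geiger et al. (2015) amounts to choosing which modes belong to the observed system. Equation (2) and Theorem 4 resolve that choice as far as the effect is concerned. Hochsprung et al. (2025) also dispense with auxiliary series and give sufficient conditions on a known graph with known lags. They allow instantaneous effects and sparse lag patterns, so neither result contains the other. Garcez Vicente and Salehkaleybar (2026) study stationary covariances of diffusions. Barber et al. (2022) and Sturma and Drton (2025) give sufficient criteria for known static graphs.

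**Borrowed tools.** Isolating white noise through the behaviour of autocovariances near lag zero is familiar from dynamic errors-in-variables models (Anderson and Deistler, 1984). Varying the state covariance without changing the output law is standard in stochastic realization theory (Lindquist and Picci, 2015). Lemma 12 is a form of structural controllability (Lin, 1974), which we prove for completeness. Spare series and loose processes are parts of Dulmage–Mendelsohn (1958) decompositions. Justifying an assumption by its holding for almost all parameters follows Spirtes et al. (2000).

## Appendix B. Proofs

**Notation and preliminaries.** Write $\operatorname{de}$ and $\operatorname{an}$ for descendants and ancestors, each including the starting vertices. Index the state by pairs $(v,k)$ with $0\le k<p_v$. Let $B$ embed a vector indexed by processes into the coordinates $(v,0)$, so that $Q=B\Omega B^\top$. Define

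$$M(z)_{vu}=\mathbf 1\{u=v\}z^{p_v}-\sum_k\alpha_{vu,k}z^{p_u-k},\qquad(\Psi(z)\xi)_{(v,k)}=z^{p_v-1-k}\xi_v.$$

The usual companion identities are

$$(zI-A)\Psi(z)=BM(z),\qquad\det(zI-A)=\det M(z).\tag{5}$$

Right eigenvectors of $A$ have the form $\Psi(\lambda)\xi$ with $M(\lambda)\xi=0$. A left eigenvector $\ell$ gives a left null vector $\zeta=B^\top\ell$ of $M(\lambda)$. It is nonzero because the columns of $B,AB,A^2B,\dots$ span the state space.

The determinant of $M$ is the product of $\det M_{WW}$ over the strongly connected components $W$ of $G$. A simple eigenvalue therefore *belongs* to one component. We use two further facts.

(F1) Suppose the entries of a matrix are zeros or distinct free parameters. For almost all values, the rank of every submatrix is the size of a largest matching in its nonzero pattern (Edmonds, 1967). Consequently, the unit vector of a row lies in the column space exactly when every largest matching uses that row. A column occurs in the support of a kernel vector exactly when some largest matching misses it.

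(F2) For any $m$, the vector $w(z)=(zI-A)^{-1}(de+Am)$ satisfies

$$w_Y=\tau\,w_X+\eta_m,\qquad\eta_m(z):=\sum_{k\ge1}z^{-k}e_Y^\top\hat A^km.\tag{6}$$

Indeed, comparing coordinates gives $(zI-\hat A)w=zw_Xe+\hat Am$, and $\tau=z\,e_Y^\top(zI-\hat A)^{-1}e$.

**Lemma 12 (Generic supports)** *For every graph with all loops, all orders and almost all $\alpha$:*

1. *The eigenvalues are distinct and nonzero.*
2. *If $\lambda$ belongs to $W$, then $\xi$ has support $\operatorname{de}(W)$ and $\zeta$ has support $\operatorname{an}(W)$.*
3. *$(\operatorname{adj}M(1/\lambda))_{vu}\ne0$ for every eigenvalue $\lambda$ and every $v\in\operatorname{de}(u)$.*

**Proof** Given part 1, block triangularity shows that $\xi$ vanishes outside $\operatorname{de}(W)$ and that $\zeta$ vanishes outside $\operatorname{an}(W)$. At a simple root, $\operatorname{adj}M(\lambda)$ is a nonzero multiple of $\xi\zeta^\top$. It therefore suffices that the following quantities are nonzero:

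- $\det M(0)$ and the discriminant of $\det M$;
- the product of $(\operatorname{adj}M(\lambda))_{vu}$ over the roots of $\det M_{WW}$, for $u\in\operatorname{an}(W)$ and $v\in\operatorname{de}(W)$;
- the product of $\lambda^N(\operatorname{adj}M(1/\lambda))_{vu}$ over the roots of $\det M$, for $v\in\operatorname{de}(u)$.

Each is a polynomial in $\alpha$, since the products are symmetric in the roots of a monic polynomial. It remains to find one point where none vanishes.

Choose the diagonal entries $M_{vv}$ to have, together, $N$ distinct roots in $(0,1)$. On each edge $u\to v$ with $u\ne v$, set $M_{vu}=-\epsilon\theta_{vu}$, a constant polynomial. For small $\epsilon$, the eigenvalues are simple and nonzero. Each is close to a root $\mu$ of some $M_{ww}$ and belongs to the component of $w$.

Normalize $\xi_w=1$ and solve for the other coordinates by a Neumann series. If $v$ has directed distance $n\ge1$ from $w$, then

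$$\xi_v=\epsilon^n\sum_{w=v_0\to\cdots\to v_n=v}\ \prod_{j=1}^n\frac{\theta_{v_jv_{j-1}}}{M_{v_jv_j}(\mu)}+o(\epsilon^n).$$

Distinct shortest paths give distinct monomials, so the sum is a nonzero polynomial in $\theta$. The same expansion applies to $\zeta$ with paths reversed. It also applies to $(M(1/\lambda)^{-1})_{vu}$, because no diagonal entry vanishes at $1/\mu$. Choose $\theta$ outside the zeros of these finitely many polynomials, and then choose $\epsilon$ small. ■

### B.1. Proofs for Section 2

**Proof** [Proof of Lemma 2] For $k\ge0$,

$$\operatorname{cov}(s_{t+k},o_t)=A^kPC^\top=\sum_i\lambda_i^kr_ib_i^\top.\tag{7}$$

Thus $\operatorname{cov}(o_{t+k},o_t)=\sum_i\lambda_i^kc_ib_i^\top$, with every $c_ib_i^\top\ne0$. Exponential sequences with distinct bases are linearly independent, which proves part 1.

For part 2, put $D=C-\sum_k\Theta_kCA^{k+1}$. Then

$$R_t=Ds_{t-1}-\sum_k\Theta_kC\sum_{j=0}^kA^{k-j}\varepsilon_{t+j}.$$

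By (7), $\operatorname{cov}(R_t,o_{t-1-j})=\sum_i\lambda_i^jDr_ib_i^\top$. Invertibility of the Vandermonde matrix shows that this vanishes for all $0\le j<N$ exactly when $D=0$.

The same argument, using $\lambda_ic_i\ne0$, shows that the matrix obtained by stacking $CA,\dots,CA^N$ is injective. Hence $D=0$ has a solution. For any solution, $\sum_k\Theta_kCA^k=CA^{-1}$. Since $X_t=e^\top As_{t-1}+e^\top\varepsilon_t$,

$$\operatorname{cov}(R_t,X_t)=-\sum_k\Theta_kCA^kQe=-d\,CA^{-1}e.\qquad■$$

**Proof** [Proof of Theorem 4] *Step 1: visible modes.* Take a stable $\alpha$ as in Lemma 12, and let $\lambda_i$ belong to $W$. Choose $u\in W$ and an observed $v\in\operatorname{de}(W)$. Part 2 of that lemma gives $c_i\ne0$. From $P=\sum_kA^kQ(A^\top)^k$ and (5),

$$P\ell_i=(I-\lambda_iA)^{-1}B\Omega\zeta=\lambda_i^{-1}\Psi(1/\lambda_i)M(1/\lambda_i)^{-1}\Omega\zeta.$$

Coordinate $(v,0)$ of this vector is affine in $\Omega_{uu}$. Its slope is a nonzero multiple of $(M(1/\lambda_i)^{-1})_{vu}\zeta_u$, which is nonzero by Lemma 12. Hence $b_i\ne0$ for almost all variances.

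*Step 2: a flow on the coefficients.* Note that

$$\mathcal K=\{m\in\ker C:Am\in\ker C+\operatorname{span}(e)\}.$$

For a set $J$ of modes, put $\mathcal K_J=\mathcal K+\operatorname{span}(r_i:i\in J)$. Assumption 3 says that, for every $J$,

$$A^{-1}e\in\mathcal K_J\quad\Longrightarrow\quad r_j\in\mathcal K_J\ \text{ for all }j\in S.\tag{8}$$

This depends only on $\alpha$ and makes sense without stability.

For real $\sigma$, the matrix $M(z-\sigma)$ has the same form as $M(z)$, for the same graph and orders. Here we use the loops and the presence of all lags. Call its coefficient vector $\alpha^\sigma$ and its companion matrix $A^\sigma$. The map $\alpha\mapsto\alpha^\sigma$ is affine with a unipotent linear part, so it preserves Lebesgue measure.

The binomial theorem gives $\Psi(z-\sigma)=T\Psi(z)$, where $T$ is invertible, has one diagonal block per process, and satisfies $TB=B$. By (5),

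$$(zI-\sigma I-A)T\Psi(z)=BM(z-\sigma)=T(zI-A^\sigma)\Psi(z).$$

The columns of $\Psi(z)$ span the state space as $z$ varies. Therefore $A^\sigma=T^{-1}(A+\sigma I)T$.

Since $T$ fixes $e$ and preserves $\ker C$, the shifted model has eigenvectors $T^{-1}r_i$, kernel $T^{-1}\mathcal K$, and the same excited set $S$. Its version of (8) is thus (8) with $A^{-1}e$ replaced by

$$(A+\sigma I)^{-1}e=\sum_{i\in S}\frac{\ell_i^\top e}{\lambda_i+\sigma}\,r_i.$$

*Step 3: finitely many exceptions on each orbit.* Suppose the eigenvalues are distinct, and $r_j\notin\mathcal K_J$ for some $j\in S$. Choose a linear functional $\psi$ that vanishes on $\mathcal K_J$ but not at $r_j$. Then $\psi((A+\sigma I)^{-1}e)$ is a rational function of $\sigma$ with a pole at $-\lambda_j$. It has finitely many zeros, so the premise of (8) holds for only finitely many $\sigma$. There are also only finitely many sets $J$.

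Let $\mathcal B$ be the set of $\alpha$ whose eigenvalues are distinct and nonzero but which violate (8). It is semialgebraic, hence measurable. We have shown that $\{\sigma:\alpha^\sigma\in\mathcal B\}$ is finite for every $\alpha$. Measure preservation and Tonelli's theorem give

$$\operatorname{vol}(\mathcal B)=\int_0^1\!\!\int\mathbf 1\{\alpha^\sigma\in\mathcal B\}\,\mathrm d\alpha\,\mathrm d\sigma=0.\qquad■$$

**Proof** [Proof of Proposition 5] By (3), the span of the excited signatures contains $\varphi$. By Assumption 3, it is contained in every span of signatures with that property. This gives the formula for $\bar S$ and shows that $\gamma$ solves (4).

By Lemma 2, the autocovariances determine $\varphi$, the eigenvalues, and the signatures up to scale. Rescaling $c_i$ rescales $\gamma_i'$ inversely and leaves the candidate responses unchanged. Finally,

$$\rho^{\gamma'}(z)=C(zI-A)^{-1}A\sum_i\gamma_i'r_i.\tag{9}$$

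For $\gamma'=\gamma$ this equals $d\,C(zI-A)^{-1}e$. Its $X$-coordinate is $d/z+O(z^{-2})$, which is not identically zero. Now apply (6) with $m=0$. ■

### B.2. Proofs for Section 3

**Proof** [Proof of Lemma 7] Take regular parameters satisfying Lemma 12 and (F1). Let $F$ be the submatrix of $A$ whose rows are $(v,0)$ for observed $v\ne X$ and whose columns are the hidden coordinates. Its pattern is the bipartite graph of Definition 6. The space $\mathcal K$ consists of the hidden vectors killed by $F$. Write $F_D$ for the columns of a set $D$ of processes, and $\mathcal H$ for the set of hinges.

By Lemma 12, $S$ consists of the modes belonging to components inside $\operatorname{de}(X)$. Their eigenvectors span the space $\mathcal E$ of states supported on $\operatorname{de}(X)$. By Proposition 5, $j\in\bar S$ exactly when $r_j\in\mathcal K+\mathcal E$.

Let $j\notin S$ belong to $W$, and put $D=\operatorname{de}(W)\setminus\operatorname{de}(X)$.

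*Case 1: $D$ contains an observed series.* Then $r_j$ is nonzero on that series, whereas $\mathcal K+\mathcal E$ vanishes there. So $j\notin\bar S$.

Every observed non-descendant of $X$ is spare, because it has no hinge as a parent. From any hidden member of $W$, follow a path to an observed member of $D$ and stop at the first observed vertex. The path stays outside $\operatorname{de}(X)$, so that member is exposed. Thus $W$ is disjoint from $\bar{\mathcal H}$.

*Case 2: $D$ consists of confounders.* Now $r_j\in\mathcal K+\mathcal E$ exactly when

$$F_D(r_j)_D\in\operatorname{col}(F_{\mathcal H}).\tag{10}$$

The members of $W$ are exposed exactly when some $u\in D$ has a spare child. If there is no such child, the left side of (10) is supported on rows that are not spare. By (F1), the inclusion holds.

Suppose instead that $u\in D$ has a spare child $v$. By (F1), there is a vector $\nu$, depending only on $F_{\mathcal H}$, with $\nu^\top F_{\mathcal H}=0$ and $\nu_v\ne0$. The vector $(r_j)_D$ is an eigenvector of $A_{DD}$. Up to scale it depends only on coefficients inside $D$, and its coordinate $(u,0)$ is nonzero. Hence $\nu^\top F_D(r_j)_D$ is a nonconstant affine function of $\alpha_{vu,1}$. So (10) fails for almost all parameters.

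It follows that $\bar S$ consists of the modes belonging to components inside $\operatorname{de}(X)\cup\bar{\mathcal H}$. This set of processes is closed under taking children: a child of an unexposed confounder is either a descendant of $X$ or another unexposed confounder. The corresponding eigenvectors therefore span $\bar{\mathcal E}$. Subtracting (3) from (4) completes part 1.

Finally, $\mathcal K\cap\bar{\mathcal E}$ is the kernel of the real matrix $F_{\bar{\mathcal H}}$. Part 2 follows from (F1). ■

### B.3. Proofs for Section 4

**Proof** [Proof of Theorem 8] Take parameters satisfying Theorem 4 and Lemma 7. Consider a regular competitor, whose quantities carry primes.

*Case 1: $X$ has no hidden parent.* Then $\varepsilon_{X,t}=X_t-\vartheta^\top o_{t-1}$ for some $\vartheta$, and this residual is uncorrelated with the observed past. In the competitor, the same linear combination has the form $\delta^\top s'_{t-1}+\varepsilon'_{X,t}$. It is again uncorrelated with the observed past.

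By (7) and Assumption 1, $\delta^\top r_i'=0$ for every $i$, so $\delta=0$. Consequently

$$d\,CA^ke=\operatorname{cov}(o_{t+k},\,X_t-\vartheta^\top o_{t-1})=d'\,C'(A')^ke'\qquad(k\ge0).$$

The responses agree, and Proposition 5 gives $\tau'=\tau$.

*Case 2: no loose process reaches $Y$ while avoiding $X$.* By Proposition 5, the competitor's response is $\rho^{\gamma'}$ for some solution of (4). By Lemma 7 and (9),

$$\rho^{\gamma'}=C(zI-A)^{-1}(de+Am),$$

where $m$ is supported on loose processes. The vectors $\hat A^km$ are supported on processes reachable from these without passing through $X$. Hence $\eta_m=0$, and (6) gives

$$\tau'=\rho^{\gamma'}_Y/\rho^{\gamma'}_X=\tau.$$

If no process is loose, then $m=0$ and the entire responses agree. Their leading coefficients give $d'=d$, so the impulse responses agree too. ■

**Proof** [Proof of Theorem 9] Let $D$ be the set of processes, including $Y$, that have a directed path to $Y$ avoiding $X$. Take parameters satisfying Theorem 4 and Lemma 7, and also Lemma 12 for the subgraph induced on $D$. Since (H) fails, there is a real $m\in\mathcal K\cap\bar{\mathcal E}$ with $m_D\ne0$.

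*Step 1: $\eta_m\ne0$.* All parents of $D$ lie in $D\cup\{X\}$. All coordinates of the process $X$ vanish in $\hat A^km$. Therefore $(\hat A^km)_D=A_{DD}^km_D$.

The matrix $A_{DD}$ has distinct nonzero eigenvalues, and each of its eigenvectors has a nonzero $Y$-coordinate. Thus $e_Y^\top\hat A^km$ is a nontrivial sum of exponentials in $k$. Let $k_0\ge1$ be the first index at which it is nonzero, and call its value $\eta_0$. Since $m\in\mathcal K$, we have $k_0\ge2$.

*Step 2: perturbing the hidden covariance.* Write $CAm=\kappa\,Ce$. Define a symmetric matrix $\Delta$ and a vector $n$ as follows.

- If $\kappa\ne0$, put $\Delta=mm^\top$ and $n=\kappa\,Ce$.
- If $\kappa=0$, choose a real hidden vector $w$ with $(Aw)_X\ne0$. This is possible because $X$ has a hidden parent. Put $\Delta=mw^\top+wm^\top$ and $n=CAw$.

In both cases $n$ is supported on current observed coordinates, and

$$C\Delta=0,\qquad\Delta A^\top C^\top=mn^\top,\qquad n_X\ne0,\qquad\kappa n=\kappa^2Ce.$$

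For real $\sigma$, set

$$P_\sigma=P-\sigma\Delta,\qquad Q_\sigma=P_\sigma-AP_\sigma A^\top=Q-\sigma\Delta+\sigma A\Delta A^\top.$$

The rows of $Q_\sigma$ for lagged observed coordinates vanish. On the remaining coordinates, $Q$ equals $\Omega$, because hidden processes have order one. Hence $Q_\sigma$ is positive definite there for small $|\sigma|$.

The system with transition matrix $A$ and innovation covariance $Q_\sigma$ has stationary covariance $P_\sigma$. Since $P_\sigma C^\top=PC^\top$, its observed autocovariances are the original ones. Moreover,

$$Q_\sigma C^\top=QC^\top+\sigma Am\,n^\top.\tag{11}$$

*Step 3: restoring an unconfounded treatment innovation.* Put $g=Am-\kappa e$. This vector lies in $\ker C\cap\bar{\mathcal E}$. With $\dagger$ denoting the pseudoinverse, define

$$T=I-\sigma g\,n^\top(CQ_\sigma C^\top)^\dagger C,\qquad A'=TAT^{-1},\qquad Q'=TQ_\sigma T^\top.$$

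The matrix $T$ is invertible, satisfies $CT=C$, fixes every hidden vector, and preserves $\bar{\mathcal E}$. Thus $(A',Q')$ has the same observed autocovariances. The rows of $A'$ that copy observed lags are unchanged, as is its hidden-to-observed block. The space $\bar{\mathcal E}$ remains invariant.

The vector $n$ lies in the column space of $CQ_\sigma C^\top$. So (11) gives

$$Q'C^\top=TQ_\sigma C^\top=QC^\top+\sigma(Am-g)n^\top=QC^\top+\sigma\kappa^2e(Ce)^\top.$$

Outside the hidden block, the only change from $Q$ is that $d$ becomes $d'=d+\sigma\kappa^2$. Hence $(A',Q')$ is a model of the form (1) with the stated properties.

*Step 4: regularity.* The eigenvalues and autocovariances are unchanged, so Assumption 1 holds. The signatures and $\varphi$ are unchanged too. From $TQ_\sigma e=d'e$ and (11),

$$d'T^{-1}e=de+\sigma n_XAm\in\bar{\mathcal E}.$$

The modes excited in the new model therefore lie in $\bar S$. Every span of signatures containing $\varphi$ contains the signatures of all these modes. This is Assumption 3 for the new model.

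*Step 5: the effect changes.* The new response is

$$\rho'=C(zI-A)^{-1}(de+\sigma n_XAm),$$

and $\rho'_X=d'/z+O(z^{-2})$. By (6) and Proposition 5, $\tau'-\tau=\sigma n_X\eta_m/\rho_X'$. Comparing leading coefficients yields

$$\beta'_{k_0-1}-\beta_{k_0-1}=\frac{\sigma\,n_X\,\eta_0}{d+\sigma\kappa^2}.$$

This is strictly monotone in $\sigma$ near zero. ■

**Proof** [Proof of Corollary 10] Suppose a loose process has a path to $Y$ avoiding $X$. By hypothesis, the path contains no hinge. It therefore starts at an unexposed confounder, and its first observed vertex $v$ is not spare.

A series that is not spare is a child of a hinge. That hinge reaches $Y$ through $v$ while avoiding $X$, a contradiction. Thus (H) holds, and Theorem 8 applies. ■

**Proof** [Proof of Corollary 11] There are $K-1$ observed series other than $X$, and each is a child of every hidden process.

If $q=0$, the hinge closure has $h$ members. None is loose when $h\le K-1$, and all are loose otherwise.

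If $q\ge1$ and $h\le K-2$, all $K-1$ series are spare. Every confounder is exposed, and no process is loose. If $q\ge1$ and $h\ge K-1$, no series is spare. The hinge closure then has $h+q\ge K$ members, all of them loose.

Every hidden process is a parent of both $X$ and $Y$. Hence (H) holds exactly when no process is loose. Theorems 8 and 9 finish the proof. ■
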